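# A short convergence proof for the exponential penalty approach to linear semi-infinite programs with bounded optimal sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lin, Fang, and Wu approximate a linear semi-infinite program by unconstrained programs with an integral exponential penalty. Their main theorem says that the penalized solutions eventually stay in a compact set and accumulate only at optimal solutions. This note proves it in two paragraphs. After a constant is added, the penalized objective is monotone in the parameter, and its superlevel sets at the optimal value shrink to the optimal set. The proof assumes continuous data, a nonempty bounded optimal set, and a compact index set whose nonempty relatively open subsets have positive measure. The last condition is tacit in the original proof, as is the requirement that the level defining the compact set be strictly below the optimal value. Examples show that neither can be omitted.

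## 1. Introduction

Let $T\subset\mathbb R^n$ be nonempty and compact, let $a:T\to\mathbb R^m$ and $c:T\to\mathbb R$ be continuous, and let $b\in\mathbb R^m$. These data define a linear semi-infinite program in dual form.

**Program $(D)$.**
$$
\text{Max } b^Tw\qquad\text{s.t.}\quad g(t,w):=a(t)^Tw-c(t)\le 0\quad\forall t\in T. \tag{1.1}
$$

With $\lambda$ denoting Lebesgue measure, its primal counterpart is the following.

**Program $(P)$.**
$$
\text{Min }\int_T c\,x\,d\lambda\qquad\text{s.t.}\quad \int_T a\,x\,d\lambda=b,\quad x\in L_1(T,\lambda),\quad x\ge0. \tag{1.2}
$$

Lin, Fang, and Wu [5] solve $(D)$ through a family of unconstrained programs. Their convergence analysis has three parts. Existence of the penalized solutions comes from a duality theorem of Borwein and Lewis. Boundedness comes from a compactness theorem, four lemmas, and the first order condition. A separate argument identifies the limit points.

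The closest later work is that of Auslender, Goberna, and López [2], who treat integral penalty methods within a general framework for convex semi-infinite programming. It continues the analysis of penalties by recession functions found in [1] and proves convergence under weak assumptions.

The contribution here is a shorter proof, in which existence, boundedness, and optimality of limit points all follow from one inclusion of sets. No priority is claimed for weakening the hypotheses of [5]. Section 2 recalls the theorem and explains the idea, and section 3 gives the proof. Section 4 deduces primal convergence, section 5 presents counterexamples, and section 6 compares the proof with other arguments.

## 2. Basic ideas

For $\mu>0$, the authors of [5] add $\mu\int_T x\log x\,d\lambda$ to the objective of $(P)$ and dualize, which gives the following problem.

**Program $(D_\mu)$.**
$$
\text{Max } b^Tw-\mu\int_T e^{g(t,w)/\mu-1}\,d\lambda(t)\qquad\text{s.t.}\quad w\in\mathbb R^m. \tag{2.1}
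$$

The notation used below is as follows:

1. $v$ and $W^*$ are the optimal value and the optimal set of $(D)$;
2. $w_\mu^*$ is any optimal solution of $(D_\mu)$;
3. $S(l)=\{w\mid g(t,w)\le l\ \ \forall t\in T\}$;
4. $B(L)=\{w\mid b^Tw\ge L\}$.

Three assumptions are listed in [5].

**Assumption (A1).** Some $w$ satisfies $g(t,w)<0$ for all $t\in T$.

**Assumption (A2).** Program $(P)$ has a feasible solution $\hat x$ of finite entropy with $\hat x>0$ a.e.

**Assumption (A3).** The set $S(0)\cap B(L)$ is nonempty and bounded for some $L$.

Under (A3), $W^*$ is nonempty and compact, since it is the set of maximizers of $b^Tw$ on the nonempty compact set $S(0)\cap B(L)$.

The main theorem [5, Theorem 3.8 and Corollary 3.9] assumes (A1)–(A3) and the existence of $\hat w$ with $a^T\hat w>0$ a.e. It has two conclusions.

(i) For some $\bar l>0$, the set $S(\bar l)\cap B(L)$ is compact and contains $w_\mu^*$ for all small $\mu$.

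(ii) Every sequence $\{w^*_{\mu_i}\}$ with $\mu_i\to0$ has a subsequence in that set which converges to a point of $W^*$.

The proof in [5] uses two further conditions without stating them. One is $L<v$, used in its Lemma 3.7. The other, used in its equation (3.2) and just after its equation (3.7), is the following.

**Assumption (A0).** Every nonempty relatively open subset of $T$ has positive measure.

This holds whenever $T$ is the closure of its interior. Section 5 shows that the theorem is false if either tacit condition is dropped. Once they are stated, (A1), (A2), and $\hat w$ are not needed.

The idea of the proof is to add the constant $\mu\lambda(T)/e$ to the objective in (2.1). The maximizers do not change, and the objective becomes
$$
F_\mu(w)=b^Tw-\frac1e\int_T\mu\left(e^{g(t,w)/\mu}-1\right)d\lambda(t). \tag{2.2}
$$
This function is continuous and concave in $w$. Unlike the original objective, it is always monotone in $\mu$.

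The ingredients are classical. The normalization $\mu(e^{s/\mu}-1)$ is that of the exponential multiplier method [8]. Monotonicity in the parameter is standard for exterior penalties [3]. Trapping an optimizer by convexity and a test on the boundary of a neighborhood appears, for example, in [4, Lemma 2]. The compactness step is the one in Dini's theorem.

## 3. Main results

**THEOREM 3.1.** *Assume* (A0) *and* (A3)*, and let $U$ be a bounded open set containing $W^*$. There is $\Theta>0$ such that, for $0<\mu\le\Theta$, Program $(D_\mu)$ has an optimal solution and all its optimal solutions lie in $U$.*

*Proof.* The number $\mu(e^{s/\mu}-1)$ is the slope of the chord of the convex function $r\mapsto e^{sr}$ over $[0,1/\mu]$. It is therefore at least $s$, and it is nondecreasing as $\mu\downarrow0$. Its limit is $0$ if $s\le0$ and $+\infty$ if $s>0$. For infeasible $w$, the set $\{t\mid g(t,w)>0\}$ has positive measure by (A0). Monotone convergence thus gives, as $\mu\downarrow0$,
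$$
F_\mu(w)\ \downarrow\ \begin{cases}b^Tw&\text{if $w$ is feasible for $(D)$},\\ -\infty&\text{otherwise.}\end{cases} \tag{3.1}
$$
Hence the closed convex sets $K_\mu=\{w\mid F_\mu(w)\ge v\}$ decrease as $\mu\downarrow0$, and their intersection is $W^*$.

The nested compact sets $K_\mu\cap\partial U$ then have empty intersection, so one of them, say $K_\Theta\cap\partial U$, is empty. The convex set $K_\Theta$ meets $U$ and misses $\partial U$, so it lies in $U$. Consequently,
$$
W^*\subseteq K_\mu\subseteq U\qquad\text{for }0<\mu\le\Theta. \tag{3.2}
$$
For these $\mu$, the function $F_\mu$ is at least $v$ on the nonempty compact set $K_\mu$ and less than $v$ elsewhere. It therefore attains its maximum over $\mathbb R^m$, and only at points of $K_\mu$. ∎

The next statement puts this in the form (i)–(ii), with any positive $l$ in place of $\bar l$.

**COROLLARY 3.2.** *Assume* (A0) *and* (A3)*, and let $l>0$ and $L<v$. Then $S(l)\cap B(L)$ is compact and, for all small $\mu$, contains every $w_\mu^*$. Every sequence $\{w_{\mu_i}^*\}$ with $\mu_i\to0$ has a convergent subsequence in this set, and all its limit points are optimal for $(D)$.*

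*Proof.* On $U_\varepsilon=\{w\mid \operatorname{dist}(w,W^*)<\varepsilon\}$ we have
$$
g(t,w)\le\varepsilon\max_T\|a\|,\qquad b^Tw\ge v-\varepsilon\|b\|.
$$
So $U_\varepsilon\subseteq S(l)\cap B(L)$ for small $\varepsilon$. Theorem 3.1 with $U=U_\varepsilon$ gives the containment and shows that $\operatorname{dist}(w_\mu^*,W^*)\to0$. Since $W^*$ is compact, the assertions about sequences follow.

The set $S(l)\cap B(L)$ is closed, and its boundedness is the usual recession argument [6, section 8]. If it contained points $w_k$ with $\|w_k\|\to\infty$, a limit point $d$ of $w_k/\|w_k\|$ would satisfy
$$
\|d\|=1,\qquad a(t)^Td\le0\quad\forall t\in T,\qquad b^Td\ge0. \tag{3.3}
$$
Then $W^*+sd\subseteq W^*$ for all $s\ge0$, which is impossible for a nonempty bounded set. ∎

This completes the proof of the main theorem. For completeness, we record what remains true when (A0) fails. Conclusion (ii) may then be false. Conclusion (i) survives under the strict concavity of (2.1) that is asserted in [5, section 2].

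**COROLLARY 3.3.** *Assume* (A2) *and* (A3)*, but not necessarily* (A0)*. Suppose that the objective in* (2.1) *is strictly concave, and let $L<v$. Then conclusion* (i) *holds.*

*Proof.* Strict concavity implies that $a^Td=0$ a.e. only for $d=0$. In particular, $\lambda(T)>0$. Let $T_0$ be the support of the restriction of $\lambda$ to $T$. It is nonempty and compact, it satisfies (A0), and $\lambda(T\setminus T_0)=0$. Replacing $T$ by $T_0$ leaves $(D_\mu)$ unchanged and relaxes $(D)$ to a program $(D^0)$ of value at least $v$.

No $d$ satisfies (3.3) with $T_0$ in place of $T$, because
$$
0\le b^Td=\int_{T_0}(a^Td)\,\hat x\,d\lambda\le0
$$
would force $a^Td=0$ a.e. The feasible points of $(D^0)$ in $B(L)$ therefore form a bounded set, which contains $W^*$. Thus $(D^0)$ satisfies (A3), and Corollary 3.2 confines the $w_\mu^*$, for small $\mu$, to a fixed bounded subset of $B(L)$. That subset lies in $S(\bar l)$ for large $\bar l$. Finally, the proof above that $S(\bar l)\cap B(L)$ is compact did not use (A0). ∎

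## 4. Primal convergence in optimal value

Under the same two assumptions as Theorem 3.1, the limits in [5, Corollary 3.2 and Theorem 4.4] also follow quickly. For small $\mu$, put
$$
x_\mu^*(t)=e^{g(t,w_\mu^*)/\mu-1}.
$$

**THEOREM 4.1.** *Assume* (A0) *and* (A3)*. Then $x_\mu^*$ is feasible for $(P)$ and, as $\mu\to0$,*
$$
\int_T c\,x_\mu^*\,d\lambda\to v,\qquad \mu\int_T x_\mu^*\,d\lambda\to0,\qquad \mu\int_T x_\mu^*\log x_\mu^*\,d\lambda\to0.
$$

*Proof.* The equation $\nabla F_\mu(w_\mu^*)=0$ reads $\int_T a\,x_\mu^*\,d\lambda=b$, which is feasibility. It follows that
$$
\int_T c\,x_\mu^*\,d\lambda=b^Tw-\int_T g(t,w)\,x_\mu^*(t)\,d\lambda(t)\qquad\forall w\in\mathbb R^m. \tag{4.1}
$$
Apply this first with $w\in W^*$, and then with $w=w_\mu^*$ and the inequality $-ue^{u-1}\le e^{-2}$. The result is
$$
v\le\int_T c\,x_\mu^*\,d\lambda\le b^Tw_\mu^*+\mu\lambda(T)e^{-2}.
$$
Theorem 3.1 gives $b^Tw_\mu^*\to v$, which proves the first limit. The second follows from $F_\mu(w_\mu^*)\ge v$, which yields
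$$
0\le\mu\int_T x_\mu^*\,d\lambda\le b^Tw_\mu^*-v+\mu\lambda(T)/e.
$$
For the third, use $\mu\log x_\mu^*=g(\cdot,w_\mu^*)-\mu$ and (4.1) to obtain
$$
\mu\int_T x_\mu^*\log x_\mu^*\,d\lambda=b^Tw_\mu^*-\int_T c\,x_\mu^*\,d\lambda-\mu\int_T x_\mu^*\,d\lambda\to0.\qquad ∎
$$

## 5. Examples

Each problem below satisfies (A1)–(A3) and has a vector $\hat w$ with $a^T\hat w>0$ a.e. They show that the two tacit conditions are needed for the theorem itself, whatever proof is used.

### 5.1. Index sets that violate (A0)

**Problem 1.** Let $m=1$, $T=[0,1]\cup\{2\}$, $a\equiv1$, and $b=1$, with $c=1$ on $[0,1]$ and $c(2)=0$.

The hypotheses hold with $w=-1$, $\hat x\equiv1$, $L=-1$, and $\hat w=1$. Here $W^*=\{0\}$, whereas $w_\mu^*=1+\mu\to1$. Conclusion (ii) fails.

**Problem 2.** Let $m=2$, $T=[0,1]\cup\{2,3\}$, $c\equiv1$, and $b=(1,0)^T$. Put $a=(1,0)^T$ on $[0,1]$ and $a(2)=-a(3)=(0,1)^T$.

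The hypotheses hold with $w=0$, $\hat x\equiv1$, $L=0$, and $\hat w=b$. Every point $(1+\mu,s)^T$ with $s\in\mathbb R$ solves $(D_\mu)$. Thus conclusion (i) can fail when both (A0) and strict concavity are absent.

### 5.2. The level $L=v$

**Problem 3.** Let $m=1$, $T=[0,1]$, $a\equiv1$, $c\equiv0$, and $b=e^{-2}$.

Assumption (A0) holds, and the other hypotheses hold with $w=-1$, $\hat x\equiv e^{-2}$, $L=v=0$, and $\hat w=1$. However, $w_\mu^*=-\mu\notin B(0)$ for every $\mu>0$. The range $L<v$ in Corollary 3.2 therefore cannot be enlarged.

## 6. Concluding remarks

1. Theorem 3.1 and Corollary 3.2 replace Theorems 3.1, 3.3, and 3.8 and Lemmas 3.4–3.7 of [5]. For small $\mu$, they also replace the appeal to entropy duality for existence. They use no first order condition and no uniform bound on the measure of the violated constraints.

2. A proof by recession analysis first establishes solvability, then rules out a divergent sequence of solutions, and then checks that limit points are feasible and optimal. The last two stages pass to the limit in the penalty while $w$ and $\mu$ both vary. Here the penalty is passed to the limit once, in (3.1), with $w$ fixed, and all three conclusions are read from (3.2). This compares methods and is not a line-by-line comparison with the text of [2].

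3. The general theory of epi-convergence [7, Chapter 7] offers another route, through its theorems on level-boundedness and on convergence of minimizers. The shift (2.2) makes those theorems unnecessary, since monotone convergence and the finite intersection property suffice.

## References

[1] A. Auslender, R. Cominetti, and M. Haddou, *Asymptotic analysis for penalty and barrier methods in convex and linear programming*, Math. Oper. Res., 22 (1997), pp. 43–62.

[2] A. Auslender, M. A. Goberna, and M. A. López, *Penalty and smoothing methods for convex semi-infinite programming*, Math. Oper. Res., 34 (2009), pp. 303–319.

[3] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, New York, 1968.

[4] N. L. Hjort and D. Pollard, *Asymptotics for minimisers of convex processes*, arXiv:1107.3806.

[5] C.-J. Lin, S.-C. Fang, and S.-Y. Wu, *An unconstrained convex programming approach to linear semi-infinite programming*, SIAM J. Optim., 8 (1998), pp. 443–456.

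[6] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.

[7] R. T. Rockafellar and R. J.-B. Wets, *Variational Analysis*, Springer, Berlin, 1998.

[8] P. Tseng and D. P. Bertsekas, *On the convergence of the exponential multiplier method for convex programming*, Math. Programming, 60 (1993), pp. 1–19.
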